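# How much are known factor loadings worth? Relative-error rates for large covariance matrices with noisy and asynchronous data

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the integrated covariance matrix of $d$ assets in a factor model with exactly known, bounded loadings and an idiosyncratic covariance matrix of $\ell_q$ sparsity $m$. The loss is the largest relative error in the variance of any portfolio. With pervasive factors, a debiased cross-sectional regression turns any pilot estimator with entrywise error $\omega$ into one with loss $O(m\omega^{1-q})$, for every $d$. This removes both dimension terms from the known-loadings theorem of Dai, Lu and Xiu (2019), in a stronger loss.

We then drop pervasiveness and let the number $r$ of factors grow. Here we assume norm-bounded drifts and spot covariances of factors and residuals, uncorrelated sub-Gaussian noise, and assets that trade independently, at a rate of at least $n$ trades per $M$ time stamps. For loadings of strength $\lambda\ge1$ and small regression leverage, we attain
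$$m\left(\frac{\log d}{\sqrt n}\right)^{(1-q)/2}+\sqrt r\left\{(n\lambda)^{-1/4}+M^{-1/2}\right\}$$
whenever this quantity is small. The rate is minimax for each such loading matrix if $m\ge2$, $r/d$ is small, and the effective sparsity lies between a constant and $d^{1/5}$. If the factor path is known but the loadings are not, uniform consistency requires $d=o(\sqrt n)$.

## 1. Introduction

Risk models in the tradition of Rosenberg (1974) take the exposures of stocks from firm characteristics and industry memberships. The factors are then recovered by cross-sectional regression (CSR). Such models contain many factors, some of which affect only a small part of the market. This paper asks how accurately they can deliver a covariance matrix from transaction prices.

Dai, Lu and Xiu (2019), henceforth DLX, compare three scenarios: known factors, known loadings, and neither. They assume a fixed number of pervasive factors. Let $\omega$ be the entrywise error of their pre-averaged covariance matrix, at best $n^{-1/5}\sqrt{\log d}$. For known loadings, their Theorem 3 bounds the error of the precision matrix by $m(\omega+\sqrt{m/d})^{1-q}$. In the weighted quadratic norm, a further term $\sqrt d\,\omega^2$ appears. The bounds therefore need $d$ to be large, but not too large, and DLX rank CSR below the estimator based on known factors.

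We improve this theorem in three steps.

First, we remove both dimension terms and strengthen the loss to the relative operator norm (Theorem 1). This step keeps pervasiveness. It is deterministic and needs only an entrywise bound on a pilot estimator, so it applies to the noise and sampling schemes of DLX.

Second, we allow every loading matrix with bounded rows and a growing number of factors (Theorem 2). This step assumes norm-bounded drifts and spot covariances, independent trading across assets, and uncorrelated sub-Gaussian noise. When no asset has high leverage in the regression, factor portfolios average out both the noise and the staleness of prices. They can then be sampled faster than any single asset trades.

Third, we prove lower bounds. Under the restrictions listed in the abstract, they match the upper bound for each loading matrix separately (Theorem 3). They also show that observing the factors cannot replace knowing the loadings (Theorem 4).

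The closest work on high-frequency factor models includes Fan, Furger and Xiu (2016) and Aït-Sahalia and Xiu (2017). Fan and Kim (2018) and Shin, Kim and Fan (2023) reach the entrywise rate $n^{-1/4}\sqrt{\log d}$ under moment conditions and then apply the POET method of Fan, Liao and Mincheva (2013). The general POET bounds of Fan, Liu and Wang (2018) keep pervasiveness, an identification term, and a term growing like $\sqrt d$. Wang and Fan (2017) study relative operator error with latent factors. Fan, Liao and Wang (2016), Goldberg, Papanicolaou and Shkolnik (2022), and Seong, Hong and Jung (2026) use prior information on loadings to improve principal components. We know of no earlier minimax rate for known loadings with noisy, asynchronous data.

Several ingredients are borrowed. The sparse term in our rate is due, in models without factors, to Cai and Zhou (2012) and Tao, Wang and Zhou (2013). The effect of small noise on the univariate rate goes back to Gloter and Jacod (2001). Our iteration follows Maleki (2009) and Netrapalli et al. (2014), and the reweighting of assets is due to Cohen et al. (2015). Our pilot combines inverse probability weighting (Horvitz and Thompson, 1952), pre-averaging (Jacod et al., 2009), and the autocovariance correction of Zhou (1996).

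Section 2 gives the model, Section 3 the estimator and theorems, and Section 4 some remarks on implementation. Section 5 concludes. Proofs are in the Appendix.

## 2. Model setup and assumptions

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\rm MAX}$ for the largest absolute entry. Let ${\rm sym}(A)=(A+A^\top)/2$, and let $\mathbf e_i$ be the $i$th unit vector. Fix $K\ge2$. Positive constants $c,C$ depend only on $K$.

For symmetric $A$, define
$$\|A\|_{\rm rel}=\sup_{a\ne0}\frac{|a^\top Aa|}{a^\top\Sigma a},\qquad \|A\|_\Sigma=d^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F\le\|A\|_{\rm rel}.$$
If $\ell=\|\widehat\Sigma-\Sigma\|_{\rm rel}\le1/2$, then
$$\widehat\Sigma\succeq\Sigma/2,\qquad \|\widehat\Sigma^{-1}-\Sigma^{-1}\|\le2\ell\,\|\Sigma^{-1}\|.\tag{1}$$
Moreover, a portfolio minimizing $a^\top\widehat\Sigma a$ over any constraint set has true variance at most $(1+\ell)/(1-\ell)$ times the minimum.

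### 2.2. Factor dynamics

**Assumption 1.** On $[0,1]$, $Y_t=\beta X_t+Z_t$. The processes $X$ and $Z$ are continuous Itô semimartingales for a filtration $(\mathcal F_t)$, start at zero, and satisfy $[X,Z]=0$. Their integrated covariance matrices $E$ and $\Gamma$ satisfy $E\succeq I/K$, $\Gamma\succeq I/K$ and $\|\Gamma\|_{\rm MAX}\le K$. The $d\times r$ matrix $\beta$ is nonrandom and known, and its rows satisfy $\|\beta_i\|\le K$.

The target is $\Sigma=\beta E\beta^\top+\Gamma$. We call $\lambda=\lambda_{\min}(\beta^\top\beta)$ the strength of the loadings. The factors are pervasive if $\lambda\ge d/K$.

**Assumption 2.** The drift vectors and spot covariance matrices of $X$ and $Z$ have norm $\|\cdot\|$ at most $K$.

This is stronger than the entrywise bounds in DLX. Theorem 1 does not use it.

### 2.3. Sparsity

**Assumption 3.** For some $q\in[0,1)$ and $m\ge1$, $\max_i\sum_j|\Gamma_{ij}|^q\le m$, where $0^0=0$.

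At accuracy $\omega\in(0,1]$, the effective sparsity is $s=m\omega^{-q}$. We use any thresholding rule $\mathcal T_\tau$ with $\mathcal T_\tau(z)=0$ for $|z|\le\tau$ and $|\mathcal T_\tau(z)-z|\le\tau$ for all $z$. It acts on matrices entry by entry. Hard and soft thresholding both qualify.

### 2.4. Microstructure noise and asynchronicity

Trades occur at time stamps $t_j=j/M$, $1\le j\le M$. Let $\delta_{ij}$ indicate that asset $i$ trades at $t_j$. In that case we observe $Y^\star_{ij}=Y_{i,t_j}+\varepsilon_{ij}$.

**Assumption 4.** The pairs $(\delta_{ij},\varepsilon_{ij})$ are $\mathcal F_{t_j}$-measurable and, given $\mathcal F_{t_j-}$, independent over $i$. The probabilities $\pi_{ij}=\mathbb P(\delta_{ij}=1\mid\mathcal F_{t_j-})$ are known and at least $n/M$, where $1\le n\le M$. For all real $u$,
$$\mathbb E[e^{u\varepsilon_{ij}}\mid\mathcal F_{t_j-},\delta_{ij}=1]\le e^{Ku^2}.$$

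This extends the nontrading model of Lo and MacKinlay (1990). Sampling is synchronous when $M=n$. With $\pi_{ij}=n/M$, it approaches Poisson sampling as $M\to\infty$. Section 4 handles unknown constant probabilities. The assumption excludes the serially correlated noise that DLX allow, and Theorem 1 does not use it.

## 3. The estimator and its properties

### 3.1. Debiased cross-sectional regression

Regression residuals give a biased estimate of $\Gamma$, because the regression absorbs part of the idiosyncratic risk. We remove this bias by iteration, after limiting the leverage of each asset.

Let $W$ be diagonal with entries in $[0,1]$, and let $P$ be the orthogonal projector onto the range of $W\beta$. Call $W$ *admissible* if
$$\max_iP_{ii}\le\frac1{12s}.$$
The choice $W=0$ is always admissible. The choice $W=I$ is admissible if $\lambda\ge12K^2s$, since its leverages are at most $K^2/\lambda$.

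Put $R=(I-P)W$, $\Pi=I-R$ and $G=W\Gamma$. Since $R\beta=0$, we have $R\Sigma=(I-P)G$, and hence
$$\Sigma=\Pi\Sigma\Pi^\top+{\rm sym}\{(I-P)G(I+\Pi^\top)\}.\tag{2}$$

Take symmetric pilot estimators $S_0,S_1$ of $\Sigma$. Let $L=\lceil\log_2(K/\omega)\rceil$ and $\tau_l=2^{L+1-l}\omega$. Starting from $G_0=0$, compute
$$G_{l+1}=\mathcal T_{\tau_l}(RS_0+PG_l),\qquad 0\le l<L.$$
The estimator is
$$\widehat\Sigma=\Pi S_1\Pi^\top+{\rm sym}\{(I-P)G_L(I+\Pi^\top)\}.\tag{3}$$

### 3.2. Pervasive factors

**Theorem 1.** *Suppose Assumptions 1 and 3 hold, $\lambda\ge d/K$, and $0<\omega\le1$. Take $S_0=S_1=S$. Take $W=I$ if it is admissible, and $W=0$ otherwise. On the event $\|S-\Sigma\|_{\rm MAX}\le\omega/(1+K^3)$,*
$$\|\widehat\Sigma-\Sigma\|_{\rm MAX}\le C\omega,\qquad\|\widehat\Sigma-\Sigma\|_\Sigma\le C\sqrt s\,\omega,\qquad\|\widehat\Sigma-\Sigma\|_{\rm rel}\le Cs\omega.$$
*If also $s\omega\le c$, then $\widehat\Sigma\succeq\Sigma/2$ and $\|\widehat\Sigma^{-1}-\Sigma^{-1}\|\le Cs\omega$.*

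Lemma 4 of DLX gives $\|S-\Sigma\|_{\rm MAX}=O_p(n^{-1/5}\sqrt{\log d})$ for their pre-averaged matrix, with $n$ refresh times. Under the conditions of Fan and Kim (2018), the exponent improves to $1/4$. The table compares the bounds for the same pilot rate $\omega$, with $\bar\omega=\omega+\sqrt{m/d}$.

| Loss | DLX, known factors | DLX, known loadings | Theorem 1 |
|---|---|---|---|
| Entrywise | $\omega$ | $\bar\omega$ | $\omega$ |
| Weighted quadratic | $\sqrt d\,\omega^2+m\omega^{1-q}$ | $\sqrt d\,\omega^2+m\bar\omega^{1-q}$ | $\sqrt m\,\omega^{1-q/2}$ |
| Precision matrix | $m\omega^{1-q}$ | $m\bar\omega^{1-q}$ | $m\omega^{1-q}$ |
| Relative operator | not given | not given | $m\omega^{1-q}$ |

### 3.3. Many factors of arbitrary strength

We now construct pilots that need no refresh times. Divide the time stamps into coarse blocks of $k_0=\lceil M/\sqrt n\rceil$ stamps, the last possibly shorter. Define recursively
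$$\widehat Y_{ij}=F_{ij}+\frac{\delta_{ij}}{\pi_{ij}}(Y^\star_{ij}-F_{ij}).$$
Here $F_{ij}$ is the average of $\widehat Y_{i\cdot}$ over the preceding coarse block, and $F_{ij}=0$ in the first block. Then $\widehat Y_{ij}$ is conditionally unbiased for $Y_{i,t_j}$ at every stamp.

For a block length $k$, let $\bar Y_b\in\mathbb R^d$ be the average of $\widehat Y$ over the $b$th block of $k$ stamps, for $b\le\lfloor M/k\rfloor$. Set
$$S(k)=\sum_{\substack{1\le b,b'<\lfloor M/k\rfloor\\|b-b'|\le1}}(\bar Y_{b+1}-\bar Y_b)(\bar Y_{b'+1}-\bar Y_{b'})^\top.$$

The weights are chosen as follows, with $\bar r={\rm rank}(\Pi)$.

- **Low leverage.** If $W=I$ is admissible, use it and put $\bar\lambda=\lambda$. Then $\bar r\le r$.
- **Otherwise.** Use an admissible $W$ with at most $12rs$ diagonal entries below one, and put $\bar\lambda=0$. Lemma 2 shows that such a $W$ exists. Since $\Pi=I-W+PW$, we have $\bar r\le13rs$.

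In (3), take $S_0=S(k_0)$ and $S_1=S(k_1)$, where $k_1=\lceil M/\sqrt{n(1+\bar\lambda)}\rceil$.

**Theorem 2.** *Suppose Assumptions 1–4 hold. For $x\ge1$ and a sufficiently large $C_0=C_0(K)$, put*
$$\omega=C_0n^{-1/4}\sqrt{\log d+x},\qquad\rho=\sqrt{\bar r+x}\,\big\{(n(1+\bar\lambda))^{-1/4}+M^{-1/2}\big\}.$$
*If $\omega\le1$ and $\rho\le1/2$, then with probability at least $1-Ce^{-x}$,*
$$\|\widehat\Sigma-\Sigma\|_{\rm rel}\le C(s\omega+\rho),$$
$$\|\widehat\Sigma-\Sigma\|_{\rm MAX}\le C\omega,\qquad\|\widehat\Sigma-\Sigma\|_\Sigma\le C\big(\sqrt s\,\omega+\rho\sqrt{\bar r/d}\big).$$
*In the low-leverage case with $\lambda\ge1$, let $\beta^+=(\beta^\top\beta)^{-1}\beta^\top$ and $\widehat E=\beta^+\{S_1-{\rm sym}(G_L)\}\beta^{+\top}$. On the same event,*
$$\|\widehat E-E\|\le C(\rho+s\omega/\lambda).$$

When $s\omega+\rho\le c$, (1) gives positive definiteness and the same bound for the precision matrix.

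For fixed $r$, $\rho=O(\sqrt s\,\omega)$ in both cases. Once $\sqrt s\,\omega$ is small, the rates of Theorem 1 therefore hold for every $\beta$ with bounded rows. The factors may be arbitrarily weak, and $E$ and $\Gamma$ need not be separately identified.

Next, let $r$ be fixed, $\lambda\asymp d\to\infty$, $M\ge\sqrt{nd}$ and $s\sqrt{\log d}\le d^{3/4}$. Then $\|\widehat E-E\|=O_p((nd)^{-1/4})$. For $d\gg n$, this is faster than the rate $n^{-1/2}$ available from $n$ synchronous, noiseless observations.

### 3.4. Lower bounds

Let $\mathcal P(\beta)$ be the class of models satisfying Assumptions 1–4 for given $\beta,K,q,m,n,M$. Define
$$\omega_*=n^{-1/4}\sqrt{\log d},\qquad s_*=m\omega_*^{-q},\qquad\rho_*=\sqrt r\,\{(n\lambda)^{-1/4}+M^{-1/2}\}.$$

**Theorem 3.** *Fix $\beta$ with $\max_i\|\beta_i\|\le K$, and let $\widetilde\Sigma$ be any symmetric estimator.*

*(i) If $\lambda\ge1$, then*
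$$\sup_{\mathcal P(\beta)}\mathbb P\big(\|\widetilde\Sigma-\Sigma\|_{\rm rel}\ge c\min(1,\rho_*)\big)\ge1/4.$$
*The same bound holds for estimating $E$ in operator norm.*

*(ii) If $m\ge2$, $r\le cd$, $C\le s_*\le d^{1/5}$ and $s_*\omega_*\le1$, then*
$$\sup_{\mathcal P(\beta)}\mathbb P\big(\|\widetilde\Sigma-\Sigma\|_{\rm rel}\ge cs_*\omega_*\big)\ge1/4.$$

Suppose the conditions of both parts hold and $s_*\omega_*+\rho_*$ is sufficiently small. Take $x$ to be a large constant in Theorem 2. Then **$s_*\omega_*+\rho_*$ is the minimax rate** in probability in each of three cases:

1. $\beta$ has low leverage.
2. $r\le s\log d$, since then $\rho\le Cs\omega$.
3. $s$ is bounded, since high leverage then forces $\lambda=O(1)$, and $\bar r=O(r)$.

Outside these cases, the two rates can differ by a factor of order at most $s^{3/4}$. We do not close that gap.

As an example, take $r$ industry dummies of equal size $d/r\ge12s$, and suppose $s\omega\to0$. Then $\lambda=d/r$. By Theorems 2 and 3(i), uniform consistency is possible exactly when
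$$r=o\big(\min\{M,(nd)^{1/3}\}\big).$$
Synchronous trading requires $r=o(n)$. With $M\gg n$ and $d\gg n^2$, there can be more factors than trades per asset.

### 3.5. A comparison with known factors

**Theorem 4.** *Let $d\ge2$ and $r=1$, and let $X,Z$ be independent standard Brownian motions. Suppose trades are independent with probability $n/M$, and the noise is independent standard normal. The whole path of $X$ is observed, but $\beta$ is known only to satisfy $\|\beta-\mathbf 1\|\le\eta$, where $0<\eta\le1$. Every symmetric estimator satisfies*
$$\sup_\beta\mathbb P\big(\|\widetilde\Sigma-\Sigma\|_{\rm rel}\ge c\min(\eta,\sqrt d\,n^{-1/4})\big)\ge1/4.$$

With $\eta=1$, known factors permit uniform consistency only if $d=o(\sqrt n)$. The same limit applies when neither factors nor loadings are known. In the same models, known loadings give consistency whenever $\log d=o(\sqrt n)$, by Theorem 2. For this loss, the loadings are thus the more valuable information. The dependence on $\eta$ also shows that they must be known accurately.

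## 4. Practical considerations

### 4.1. Unknown trading probabilities

Suppose the $\delta_{ij}$ are independent Bernoulli variables with unknown means $\pi_i\ge n/M$. Suppose also that they are independent of the filtration carrying prices and noise, and that $M$ is even.

Use prices at even stamps only. For even $j$, let $\pi_{ij}$ be the fraction of stamps at which asset $i$ trades, among all odd stamps and the even stamps from $j$ onward. Reveal each asset's total number of trades at time zero, and reveal the even indicators in order.

By exchangeability, this observable $\pi_{ij}$ is exactly the conditional trading probability. Chernoff's bound for the odd stamps gives $\min\pi_{ij}\ge n/(4M)$ with probability at least $1-de^{-n/16}$. The proof of Theorem 2 allows such an exceptional event. The theorem therefore holds with $(n/8,M/2)$ in place of $(n,M)$.

### 4.2. Tuning parameters

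The block lengths depend only on $n$, $M$ and $\bar\lambda$. The thresholds need $K$. The sparsity level enters only through the choice of $W$. We do not study data-driven choices of these constants.

## 5. Conclusion

With known, pervasive loadings, the dimension affects our bounds only through sparsity and the entrywise error of the pilot. Under the additional Assumptions 2 and 4, pervasiveness is unnecessary and the number of factors may grow. Section 3.4 identifies the minimax rate in three cases. We leave open the exact rate for many high-leverage factors, and the extension of Theorem 2 to serially correlated noise.

## Appendix. Mathematical proofs

### A.1. Proof of Theorem 1

We begin with a deterministic lemma.

**Lemma 1.** *Suppose Assumptions 1 and 3 hold, $W$ is admissible, and $\|R(S_0-\Sigma)\|_{\rm MAX}\le\omega$. Then $\|G_L-G\|\le6s\omega$ and*
$$\widehat\Sigma-\Sigma=\Pi(S_1-\Sigma)\Pi^\top+\mathcal R,$$
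*where $\|\mathcal R\|_{\rm MAX}\le14\omega$, $\|\mathcal R\|_{\rm rel}\le18Ks\omega$ and $\|\mathcal R\|_\Sigma\le18K\sqrt s\,\omega$.*

*Proof.* We show by induction that
$$|(G_l-G)_{ij}|\le3\min(|\Gamma_{ij}|,\tau_l).\tag{A.1}$$
This holds for $l=0$, because $|G_{ij}|\le|\Gamma_{ij}|\le K\le\tau_0$.

Assume it for some $l<L$. The absolute column sums of $G_l-G$ are at most $3m\tau_l^{1-q}\le3s\tau_l$. Also $\|P\|_{\rm MAX}\le1/(12s)$ and $\omega\le\tau_l/4$. Hence all entries of
$$RS_0+PG_l-G=R(S_0-\Sigma)+P(G_l-G)$$
are at most $\tau_l/2$ in absolute value.

If $|G_{ij}|\le\tau_l/2$, thresholding returns zero and the error is $|G_{ij}|$. Otherwise the error is at most $3\tau_l/2=3\tau_{l+1}$, and $|\Gamma_{ij}|>\tau_{l+1}$. This proves (A.1).

Put $\Delta=G_L-G$. Since $\tau_L=2\omega$, we have $\|\Delta\|_{\rm MAX}\le6\omega$, and the absolute row and column sums of $\Delta$ are at most $6s\omega$. Thus $\|\Delta\|\le6s\omega$ and $\|\Delta\|_F\le6\sqrt{ds}\,\omega$.

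By (2), $\mathcal R={\rm sym}\{(I-P)\Delta(I+\Pi^\top)\}$. The last two bounds follow from $\|I+\Pi^\top\|\le3$ and $\Sigma\succeq I/K$. For the first, write
$$(I-P)\Delta(I+\Pi^\top)=(\Delta-P\Delta)(2I-W)+\Delta WP-P\Delta WP.$$
The three terms have entries bounded by $13\omega$, $\omega/2$ and $\omega/2$. The last bound uses $\|P\mathbf e_i\|^2\le1/(12s)$. ∎

*Proof of Theorem 1.* The projector onto the range of $\beta$ has entries bounded by $K^3/d$, so its absolute row sums are at most $K^3$.

Suppose $W=I$ is admissible. Then $\|R(S-\Sigma)\|_{\rm MAX}\le\omega$, $\Pi=P$, and $\|P(S-\Sigma)P\|_{\rm MAX}\le K^3\omega$. For every $a$,
$$|a^\top P(S-\Sigma)Pa|\le d\omega\|Pa\|^2\le K\omega\|\beta^\top a\|^2\le K^2\omega\,a^\top\Sigma a.$$
Lemma 1 and $s\ge1$ give the three bounds.

Otherwise $d<12K^3s$ and $\widehat\Sigma=S$. The bounds then follow from $\|S-\Sigma\|_F\le d\omega$. The final statement follows from (1). ∎

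### A.2. Proof of Theorem 2

Define the norm $|a|_\beta=(\|\beta^\top a\|^2+\|a\|^2)^{1/2}$. The process $a^\top Y$ has drift at most $2K|a|_\beta$ in absolute value and spot variance at most $K|a|_\beta^2$. Moreover, $a^\top\Sigma a\ge|a|_\beta^2/K$.

The condition $\omega\le1$ gives $\log d+x\le\sqrt n/C_0^2$. In particular, $n$ exceeds any required constant when $C_0$ is large.

The next lemma is due to Cohen et al. (2015). We include a short proof.

**Lemma 2.** *There is an admissible $W$ with at most $12rs$ diagonal entries below one.*

*Proof.* Let $\alpha=1/(12s)$, $\epsilon>0$ and $H(v)=\epsilon I+\sum_iv_i\beta_i\beta_i^\top$. The function $\alpha\sum_i\log v_i-\log\det H(v)$ attains its maximum on $(0,1]^d$.

At a maximizer, $v_i\beta_i^\top H(v)^{-1}\beta_i\le\alpha$, with equality when $v_i<1$. These quantities sum to at most $r$, so at most $r/\alpha$ coordinates are below one. By Cauchy–Schwarz, $v_i(\beta_i^\top z)^2\le\alpha z^\top H(v)z$ for all $z$.

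Let $\epsilon\to0$ along a sequence on which $v$ converges, and put $W_{ii}=\sqrt{v_i}$ at the limit. At most $r/\alpha$ of these are below one. Every $y$ in the range of $W\beta$ satisfies $y_i^2\le\alpha\|y\|^2$. Taking $y=P\mathbf e_i$ gives $P_{ii}\le\alpha$. ∎

Define the truncated errors
$$\xi_{ij}=(\widehat Y_{ij}-Y_{i,t_j})\,1\{|Y_{i,t_j}-F_{ij}|\le2,\ \pi_{ij}\ge n/M\}.$$
The indicator is $\mathcal F_{t_j-}$-measurable, since $Y$ is continuous. Its second condition matters only in Section 4.1, where we add the probability that it fails.

**Lemma 3.** *(i) If $u\in\mathbb R^d$ and $\|u\|_{\rm MAX}\le n/M$, then*
$$\mathbb E[\exp(u^\top\xi_{\cdot j})\mid\mathcal F_{t_j-}]\le\exp(C\|u\|^2M/n).$$
*(ii) On an event $\mathcal E$ of probability at least $1-Ce^{-x}$, $\widehat Y_{ij}=Y_{i,t_j}+\xi_{ij}$ for all $i,j$.*

*Proof.* (i) By conditional independence, it suffices to treat one coordinate whose indicator equals one. Drop the indices, and put $z=Y-F$ and $v=u/\pi\in[-1,1]$. Then $\xi=\delta(z+\varepsilon)/\pi-z$. Its conditional moment generating function is at most
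$$e^{-uz}\{1+\pi(e^{vz+Kv^2}-1)\}\le\exp\{-uz+\pi(vz+Cv^2)\}=e^{Cu^2/\pi}.$$

(ii) Let $\mathcal E$ be the event on which the following hold for every $i$:

- $Y_i$ oscillates by at most one over any two consecutive coarse blocks, endpoints included;
- the average of $\xi_{i\cdot}$ over every complete coarse block lies in $[-1,1]$.

A coarse block has duration at most $2/\sqrt n$. Each of these $O(d\sqrt n)$ requirements fails with probability at most $Ce^{-c\sqrt n}$. For the first, use the exponential inequality for continuous martingales. For the second, use (i) and Chernoff's bound. Thus $\mathbb P(\mathcal E^c)\le Ce^{-x}$.

On $\mathcal E$, induction over the coarse blocks, starting from $Y_0=0$, gives $|Y_{i,t_j}-F_{ij}|\le2$ throughout. ∎

**Lemma 4.** *Let $k\le k_0$ and $h=k/M$. Suppose the nonrandom vector $a$ satisfies*
$$|a|_\beta\le1,\qquad\max(\|a\|^2,\|a\|_{\rm MAX})\le2Knh^2,\tag{A.2}$$
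*and so does $a'$. For $1\le p\le1/h$,*
$$\mathbb P\big(\mathcal E\cap\{|a^\top(S(k)-\Sigma)a'|>C\sqrt{hp}\}\big)\le Ce^{-p}.$$

*Proof.* Put $N=\lfloor M/k\rfloor$ and $\mathcal G_b=\mathcal F_{bh}$. Define
$$V_b=Y_{bh}-Y_{(b-1)h},\qquad U_b=\frac1k\sum_{j\in\text{block }b}(Y_{t_j}-Y_{(b-1)h}+\xi_{\cdot j}),\qquad U_b'=V_b-U_b.$$
On $\mathcal E$, we have $\bar Y_{b+1}-\bar Y_b=U'_b+U_{b+1}$. Collecting products from the same block gives
$$S(k)=\sum_{b=2}^{N-1}V_bV_b^\top+U_1'U_1'^\top+U_NU_N^\top+\mathcal L.\tag{A.3}$$
Here $\mathcal L$ consists of eight sums of products of $U$ or $U'$ terms at lag one or two.

*Linear bounds.* Let $(\zeta_b)$ be the inner product of $a$ or $a'$ with $(U_b)$ or $(U'_b)$. Its price part is an integral over one block, with a deterministic weight in $[0,1]$.

By Lemma 3(i), its error part has conditional log moment generating function at most $Cu^2\|a\|^2/(nh)$ when $|u|\|a\|_{\rm MAX}\le nh$, and likewise for $a'$. Cauchy–Schwarz and (A.2) yield
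$$\mathbb E[e^{u\zeta_b}\mid\mathcal G_{b-1}]\le e^{Ch(|u|+u^2)},\qquad|u|\le c/h.$$

Let $H_b$ be $\mathcal G_{b-1}$-measurable with $\sum_bH_b^2\le1$. The associated exponential supermartingale gives
$$\mathbb E\exp\Big(u\sum_bH_b\zeta_b\Big)\le\exp(C\sqrt h\,|u|+Chu^2),\qquad |u|\le c/h.$$
Choosing $u=\pm c\sqrt{p/h}$, we obtain
$$\mathbb P\Big(\Big|\sum_bH_b\zeta_b\Big|>C\sqrt{hp}\Big)\le2e^{-3p}.\tag{A.4}$$

Apply (A.4) with $p=1/h\ge N$ to a $1/2$-net of the unit sphere of $\mathbb R^N$ with at most $5^N$ points. This gives $\sum_b\zeta_b^2\le C_1$ with probability at least $1-2e^{-1/h}$.

*Lagged and boundary terms.* Each sum in $a^\top\mathcal La'$ has the form $\sum_b\zeta'_{b-l}\zeta_b$, for two sequences of the above type and $l\in\{1,2\}$. On its range of summation, take
$$H_b=C_1^{-1/2}\zeta'_{b-l}\,1\Big\{\sum_{b'\le b-l}\zeta_{b'}'^2\le C_1\Big\}.$$
By (A.4), the sum is at most $C\sqrt{hp}$ in absolute value, outside an event of probability $Ce^{-p}$. Taking a single nonzero $H_b$ bounds the two boundary terms by $Chp\le C\sqrt{hp}$.

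*Main term.* Let $\chi_b$ be $(a^\top V_b)(a'^\top V_b)$ minus the quadratic covariation of $a^\top Y$ and $a'^\top Y$ over block $b$. Itô's formula gives $|\mathbb E[\chi_b\mid\mathcal G_{b-1}]|\le Ch^{3/2}$. Conditional sub-Gaussianity of the increments gives $\mathbb E[|\chi_b|^l\mid\mathcal G_{b-1}]\le l!(Ch)^l$ for integers $l\ge2$.

The martingale Bernstein inequality then bounds $|\sum_b\chi_b|$ by $C\sqrt{hp}$ with probability at least $1-2e^{-p}$. The covariation outside blocks $2,\dots,N-1$ is at most $3Kh$ in absolute value. Combining these bounds in (A.3) proves the lemma. ∎

*Proof of Theorem 2.* Write $h_0=k_0/M$ and $h_1=k_1/M$. Then
$$nh_0^2\ge1,\qquad nh_1^2\ge\frac1{1+\bar\lambda},\qquad h_1\le h_0\le\frac2{\sqrt n},\qquad(\bar r+x)h_1\le\rho^2.$$

For $h_0$, every vector with $|a|_\beta\le1$ satisfies (A.2). We have $|R^\top\mathbf e_i|_\beta\le1$ and $|\mathbf e_j|_\beta\le C$. Lemma 4, with $p=2\log d+x$ and a union bound, gives $\|R(S_0-\Sigma)\|_{\rm MAX}\le\omega$. So Lemma 1 applies.

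Let $\mathcal H$ be the range of $\Pi^\top$, which has dimension $\bar r$. We claim that every $a\in\mathcal H$ with $|a|_\beta\le1$ satisfies (A.2) for $h_1$. This is immediate if $\bar\lambda\le1$. Otherwise $\mathcal H$ is the range of $\beta$, so $\|a\|^2\le1/(1+\lambda)$ and
$$|a_i|=|\beta_i^\top(\beta^\top\beta)^{-1}\beta^\top a|\le K/\lambda\le2K/(1+\lambda).$$

Take a $1/4$-net of the unit sphere of $(\mathcal H,|\cdot|_\beta)$ with at most $9^{\bar r}$ points. Apply Lemma 4 to each point with $p=3\bar r+x\le1/h_1$. With probability at least $1-Ce^{-x}$,
$$|a^\top(S_1-\Sigma)a|\le C\rho\,|a|_\beta^2\qquad\text{for all }a\in\mathcal H.\tag{A.5}$$

Since $\Pi\beta=\beta$ and $\|\Pi\|\le2$, we have $|\Pi^\top y|_\beta\le2|y|_\beta$ for all $y$. Hence $\|\Pi(S_1-\Sigma)\Pi^\top\|_{\rm rel}\le C\rho$. This matrix has rank at most $\bar r$, so its $\Sigma$-norm is at most $C\rho\sqrt{\bar r/d}$. Lemma 4 for the vectors $\Pi^\top\mathbf e_i$, with $p=2\log d+x$, bounds its entries by $C\omega$. Lemma 1 now gives the three bounds for $\widehat\Sigma$.

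Finally, when $W=I$,
$$\widehat E-E=\beta^+(S_1-\Sigma)\beta^{+\top}-\beta^+\,{\rm sym}(G_L-G)\,\beta^{+\top}.$$
For a unit vector $z$, the vector $\beta^{+\top}z$ lies in $\mathcal H$ and $|\beta^{+\top}z|_\beta^2\le2$. By (A.5), the first term has norm at most $C\rho$. The second has norm at most $6s\omega/\lambda$. ∎

### A.3. Proof of Theorem 3

All models below have zero drifts, constant volatilities, independent trades with probability $n/M$, and independent standard normal noise. Revealing extra data can only make estimation easier.

**Lemma 5.** *Let $\theta$ range over a Euclidean ball of radius $\epsilon$ and dimension $p\ge1$. Suppose all Kullback–Leibler divergences between the laws $\mathbb P_\theta$ are at most $p/10$. If the losses of an estimator always satisfy $\ell_\theta+\ell_{\theta'}\ge\|\theta-\theta'\|/4$, then $\sup_\theta\mathbb P_\theta(\ell_\theta\ge\epsilon/24)\ge1/4$.*

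*Proof.* A maximal $\epsilon/3$-separated subset has at least $3^p$ points. At most one of them has loss below $\epsilon/24$. By Fano's inequality, the largest error probability in identifying the point is at least $1-(p/10+\log2)/(p\log3)>1/4$. ∎

Let asset $i$ trade $n_i$ times. Let $J_i$ be the $n_i\times M$ matrix whose row for a trade at $t_j$ is $M^{-1/2}(1\{l\le j\})_{l\le M}$. Put $T_i=(I+J_iJ_i^\top)^{-1/2}J_i$.

**Lemma 6.** *We have $\|T_i\|\le1$ and $\|T_i\|_F^2\le2\sqrt n+n_i/\sqrt n$.*

*Proof.* The matrix $J_iJ_i^\top$ is the covariance of Brownian motion at the trade times. Split the motion into its linear interpolation on $N=\lceil\sqrt n\rceil$ equal intervals and the independent bridges. This writes $J_iJ_i^\top$ as a sum of two covariance matrices, one of rank at most $N$ and one of trace at most $n_i/N$.

By Weyl's inequality, the eigenvalues $\mu_l$ of $J_iJ_i^\top$ beyond the largest $N$ sum to at most $n_i/N$. The squared singular values of $T_i$ are $\mu_l/(1+\mu_l)$, which gives both claims. ∎

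*Proof of (i).* Let $v$ be a unit vector with $\|\beta v\|^2=\lambda$. Take $\Gamma=I$ and $X=(I+v\theta^\top)B$. Here $B$ is an $r$-dimensional standard Brownian motion and $\|\theta\|\le\epsilon\le1/8$. Then
$$E_\theta=I+v\theta^\top+\theta v^\top+\|\theta\|^2vv^\top$$
has eigenvalues in $[1/2,2]$, and $\|E_\theta-E_{\theta'}\|\ge\frac34\|\theta-\theta'\|$.

For a unit vector $z$, the portfolio $a=\beta^{+\top}z$ satisfies $\beta^\top a=z$ and $a^\top\Sigma_\theta a\le3$. So both losses in (i) meet the separation condition of Lemma 5.

To bound the divergences, fix an integer $N$. Reveal $Z$, the values $X_{b/N}$, and the process $B^\circ$ obtained by subtracting from $B$ its linear interpolation on this grid. The processes $Z$ and $B^\circ$ are independent of the grid values, and their law does not depend on $\theta$.

The grid values contribute at most $CN\|E_\theta-E_{\theta'}\|_F^2\le CN\|\theta-\theta'\|^2$ to the divergence. Given the revealed data and the trade times, the prices are independent normals with unit variance. Their means under $\theta$ and $\theta'$ differ by $(\beta_i^\top v)(\theta-\theta')^\top B^\circ_{t_j}$. The chain rule therefore gives
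$${\rm KL}\le C\|\theta-\theta'\|^2(N+n\lambda/N).$$

The second term is absent if $N=M$, because $B^\circ$ then vanishes at all stamps. Taking the better of $N=M$ and $N=\lceil\sqrt{n\lambda}\rceil$ gives ${\rm KL}\le C\epsilon^2\min(M,\sqrt{n\lambda})$. Apply Lemma 5 with $p=r$ and $\epsilon=c\min(1,\rho_*)$. ∎

*Proof of (ii).* Take $E=I$, reveal $X$, and subtract $\beta X$ from the prices. We test $\Gamma=I$ against $\Gamma=I+\gamma A$, where $A$ is a random adjacency matrix. Set
$$\gamma=\omega_*/20,\qquad D=s_*/2,\qquad\bar D=D/1000,\qquad\nu=\lceil d^{0.45}\rceil.$$
For large $C$, the hypotheses make $d$ large and give $1\le\bar D\le d^{1/5}$ and $\gamma D\le1/2$.

*The prior.* Choose a uniform $\nu$-subset $\mathcal V$ of the assets. Join each pair in $\mathcal V$ independently with probability $\bar D/\nu$, and call the adjacency matrix $A_0$. Obtain $A$ by deleting all edges at vertices with $(A_0^4)_{ii}>D^2$.

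Then $(A^4)_{ii}\le D^2$ for every $i$, so all degrees and $\|A\|$ are at most $D$. Since $1+D\gamma^q\le m$ and $\gamma\|A\|\le1/2$, every alternative belongs to $\mathcal P(\beta)$.

*Separation.* Counting closed walks of length four gives, for $i\in\mathcal V$,
$$\mathbb E(A_0^4)_{ii}\le\bar D+2\bar D^2+\bar D^4/\nu\le4\bar D^2.$$
A pruned vertex has degree at most $(A_0^4)_{ii}^{1/2}\le(A_0^4)_{ii}/D$. So the expected number of deleted edges is at most $0.004\,\nu\bar D$. The initial edge count is binomial with mean $(\nu-1)\bar D/2$. By the inequalities of Markov and Chebyshev, at least $\nu\bar D/4$ edges remain with probability at least $0.95$. In that case $z=\nu^{-1/2}1_{\mathcal V}$ satisfies $z^\top Az\ge\bar D/2$.

Let $P_\beta$ project onto the range of $\beta$. We have $\mathbb E\|P_\beta z\|^2\le(r+\nu)/d$. If $r/d$ is small enough, then $\|P_\beta z\|\le1/8000$ with probability at least $0.95$. On both events, $y=(I-P_\beta)z$ satisfies
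$$y^\top Ay\ge\bar D/2-2D\|P_\beta z\|\ge\bar D/4.$$
The portfolio $y$ has variance at most $3/2$ under both the null and the alternative. With prior probability at least $0.9$, the two relative losses of any estimate therefore sum to at least $\gamma\bar D/6$.

*Indistinguishability.* Since $n\ge(\log d)^2$, the event $\max_in_i\le2n$ has probability at least $1-de^{-n/3}=1-o(1)$ as $d\to\infty$. Condition on trade times in this event. Lemma 6 gives $\|T_i\|_F^2\le4\sqrt n$.

After whitening under the null, the covariance of the data is $I+Q_A$. The matrix $Q_A$ has blocks $\gamma A_{ii'}T_iT_{i'}^\top$, so $\|Q_A\|\le\gamma\|A\|\le1/2$. Let $A'$ be an independent copy of $A$, and put $H=Q_AQ_{A'}$. A Gaussian integral, as in Cai and Zhou (2012), shows that the densities satisfy
$$\int\frac{f_Af_{A'}}{f_0}=\det(I-H)^{-1/2}\le\exp\{({\rm tr}\,H+\|H\|_F^2)/2\}.$$
The inequality follows from the logarithmic series and $\|H\|\le1/4$.

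Let $N_e$ be the number of common edges, and let $N_v=|\mathcal V\cap\mathcal V'|$. Since $A$ and $A'$ have nonnegative entries, bounding block by block gives
$${\rm tr}\,H\le8\sqrt n\,\gamma^2N_e,\qquad\|H\|_F^2\le4\sqrt n\,\gamma^4\|AA'\|_F^2.$$
Also $\|AA'\|_F^2=\sum_i\langle A^2\mathbf e_i,A'^2\mathbf e_i\rangle\le N_vD^2$. As $4\sqrt n\,\gamma^2=0.01\log d$, the integral is at most $d^{0.01(N_e+N_v)}$.

Given the vertex sets, $N_e$ is at most the binomial number of common edges before pruning. Hence
$$\mathbb E[d^{0.01N_e}\mid\mathcal V,\mathcal V']\le\exp(N_v^2\bar D^2d^{0.01}/\nu^2)\le e^{N_v}.$$
The hypergeometric variable $N_v$ satisfies $\mathbb Et^{N_v}\le\exp(t\nu^2/d)$ for $t\ge1$. Therefore the $\chi^2$ divergence of the mixture from the null is at most
$$\exp(e\,d^{0.01}\nu^2/d)-1=o(1).$$

For large $d$, the unconditional total variation distance is thus at most $0.1$. Consider the test that rejects when the loss at the null is at least $\gamma\bar D/12$. By the separation step, the probabilities of a loss this large under the null and under the mixture sum to at least $1-0.1-0.1$. One of them exceeds $1/4$, and $\gamma\bar D$ is a constant multiple of $s_*\omega_*$. ∎

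### A.4. Proof of Theorem 4

Take $\beta=\mathbf 1+\theta$, with $\theta\perp\mathbf 1$ and $\|\theta\|\le\epsilon\le\eta/8$. Given $X$ and the trade times, the assets are independent. The data for asset $i$ are normal with covariance $I+J_iJ_i^\top$ and mean $\beta_i$ times the sampled path of $X$. By Lemma 6,
$${\rm KL}=\frac12\sum_i(\theta_i-\theta_i')^2\,\mathbb E\|T_i\|_F^2\le6\sqrt n\,\epsilon^2.$$

For $\theta\ne\theta'$, put $z=(\theta-\theta')/\|\theta-\theta'\|$ and $a=z+\mathbf 1/d$. Then
$$a^\top\Sigma_\theta a=(1+\theta^\top z)^2+1+1/d\le3,$$
and likewise for $\theta'$. The two variances differ by at least $\|\theta-\theta'\|$. Lemma 5 applies with $p=d-1$ and $\epsilon=c\min(\eta,\sqrt d\,n^{-1/4})$. ∎
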